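\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The price of a rough variance in change point analysis of correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test for a constant lag $k$-correlation of a non-stationary time series has to eliminate the unknown variance function, which is usually assumed to be smooth. We determine what is lost if the standard deviation is only H\"older continuous with exponent $\beta$. The mean is smooth, and the standardized errors are piecewise locally stationary with finite moments of all orders and geometrically decaying dependence. Without further structure, the detection boundary for a jump in the correlation is of order $n^{-2\beta}$ whenever $\beta<1/4$.

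If the lag $k$-regression of the errors is linear, as it is for all Gaussian processes, changes of order $n^{-1/2}$ remain detectable for every $\beta>0$. We find the exact price for $\beta\le1/2$ near a Gaussian first order autoregression with non-zero correlation. The best local power which can be guaranteed by a test valid under linear regression is obtained by multiplying the usual asymptotic variance by
$$
S_K=\sum_{j=0}^{K-1}\binom{2j}{j}\frac{1}{4^j(2j+1)},\qquad K=\Big\lfloor\frac1{2\beta}\Big\rfloor .
$$
Thus the efficiency falls in steps, $1,\ 6/7,\ 120/149,\dots$, and tends to $2/\pi$. The bound is attained by a test which does not use the error distribution. If the mean is known and the errors have a bounded density, the limit is attained by a test based on signs.
\end{abstract}

\section{Introduction}

Classical tests for a break in the second order structure of a time series assume stationarity under the null hypothesis [see Aue and Horv\'ath (2013) for a review]. Building on Zhou (2013), Dette, Wu and Zhou (2015, 2019) dropped this assumption. Their model can be written as
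\begin{equation}\label{model}
Y_i=\mu(t_i)+e_i,\qquad e_i=\sigma(t_i)X_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
where $\{X_i\}$ is a standardized piecewise locally stationary process. They proposed a CUSUM test for a constant lag $k$-correlation, directed at alternatives of order $n^{-1/2}$, which lets the mean, the variance and the higher cumulants vary. Apart from one jump, $\sigma^2$ must have a Lipschitz continuous second derivative. Mies (2023) obtained the same rate under much weaker conditions. He requires finite $p$-variation for some $p<4$ and a pilot estimator of the local moments with average squared error $o_p(n^{-1/2})$, and he verifies the latter for H\"older exponents above $1/2$.

These conditions are sufficient, and it is natural to ask how far they can be relaxed. For example, H\"older exponents near $0.1$ have been reported for financial volatility [see Gatheral et al. (2018)]. The hypothesis of \emph{zero} correlation can be tested without smoothness of $\sigma$ [see Dalla et al. (2022)]. A \emph{constant} correlation is a different matter, because rapid variation of $\sigma$ attenuates the sample correlation by an amount which may itself change over time.

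The present paper answers this question for a function $\sigma$ with H\"older exponent $\beta$, under the moment and dependence conditions of Section \ref{sec2}. Section \ref{sec3} shows that in the general model the rate $n^{-1/2}$ survives exactly down to $\beta=1/4$ and is replaced by $n^{-2\beta}$ below this value. Our main results are in Section \ref{sec4} and concern processes for which the regression of $X_{i+k}$ on $X_i$ is linear. This nonparametric class contains the Gaussian models simulated by Dette et al. (2015). Here the rate is $n^{-1/2}$ for every $\beta>0$, but the optimal constant jumps at $\beta=1/4,1/6,1/8,\dots$. Near a Gaussian first order autoregression with correlation $\rho_0\neq0$, the variance $1-\rho_0^2$ of the sample correlation has to be multiplied by the factor in Table \ref{tab}. No test which is valid in this class can guarantee more power, and we construct a test which attains the bound.

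\begin{table}[h]
\centering
\caption{\it The optimal variance factor $S_K$, $K=\lfloor 1/(2\beta)\rfloor$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\beta$ & $(\frac14,\frac12]$ & $(\frac16,\frac14]$ & $(\frac18,\frac16]$ & $(\frac1{10},\frac18]$ & $\downarrow0$\\
\midrule
$S_K$ & $1$ & $7/6$ & $149/120$ & $2161/1680$ & $\pi/2$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. The threshold $1/4$, and lower bounds from random nuisance functions with matched moments, are known from inference on the variance under a rough \emph{mean} with independent errors [see Wang et al. (2008) and Kotekal and Kundu (2023)]. Section \ref{sec3} is a simple multiplicative analogue. Our test uses estimating equations which are insensitive to a nuisance parameter up to a given order [see Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024)]. The use of signs as instruments is the Cauchy estimator studied by So and Shin (1999). To our knowledge, the power bound is new, as is its attainment when the error distribution is unknown and varies in time. The results are asymptotic, and no claim is made about finite samples. Proofs are given in Sections \ref{sec5} and \ref{sec6}.

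\section{Piecewise locally stationary processes with a rough variance}\label{sec2}

We write $\|X\|_p=(\E|X|^p)^{1/p}$. The standard normal density, distribution function and $(1-\alpha)$-quantile are $\varphi$, $\Phi$ and $z_{1-\alpha}$, and $\Rightarrow$ denotes weak convergence in $D[0,1]$. Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be independent and uniform on $[0,1]$. Put $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$, and obtain $\FF_i^*$ by replacing $\varepsilon_0$ with an independent copy. In model \eqref{model} we assume
$$
X_i=X_i(t_i),\qquad X_i(t)=G(t,\FF_i).
$$
The deterministic functions $\mu,\sigma$ and $G$ may depend on $n$.

\begin{definition}
Let $0<\beta\le1$. A sequence of models is \emph{$\beta$-admissible} if the following conditions hold for every $p\ge2$, with constants $C$, $C_p$ and $\chi_p<1$ which do not depend on $n$.
\begin{description}
\item[(A1)] $\E X_0(t)=0$ and $\E X_0^2(t)=1$. There is a partition of $[0,1]$ into at most $C$ intervals, on each of which $\|X_0(t)-X_0(s)\|_p\le C_p|t-s|$.
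\item[(A2)] $\|X_0(t)\|_p\le C_p$ and $\|G(t,\FF_j)-G(t,\FF_j^*)\|_p\le C_p\chi_p^j$ for all $t$ and $j\ge0$.
\item[(A3)] $\mu$ is differentiable and $|\dot\mu(t)-\dot\mu(s)|\le C|t-s|$.
\item[(A4)] $1/C\le\sigma\le C$, and $|\sigma(t)-\sigma(s)|\le C|t-s|^\beta$ on each interval in (A1).
\end{description}
\end{definition}

The constants are not known to the statistician. For a fixed lag $k\ge1$ let $\rho(t)=\E X_0(t)X_k(t)$. We consider the hypotheses
$$
H_0:\ \rho(\cdot)\text{ is constant}\qquad\text{versus}\qquad H_1:\ \rho(\cdot)\text{ is not constant}.
$$
Power will be evaluated near the stationary Gaussian autoregression
\begin{equation}\label{AR}
Z_i=\rho_0Z_{i-k}+(1-\rho_0^2)^{1/2}\eta_i,\qquad 0<|\rho_0|<1,
\end{equation}
where the $\eta_i$ are independent and standard normal. A sequence of models is \emph{attracted to $Z$} if, for every sequence $s_n\in[0,1]$, the finite-dimensional distributions of $\{X_i(s_n)\}_i$ converge to those of $\{Z_i\}_i$.

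Finally we define residuals. Let $m=\lceil\log^2n\rceil$, $M=m^2$ and $N=\lfloor n/M\rfloor$. The \emph{blocks} are the sets $\{(b-1)M+1,\dots,bM\}$, $b\le N$. Consecutive blocks are joined to form \emph{cells} with between $n^{2/3}$ and $3n^{2/3}$ elements, and the indices above $NM$ belong to the last cell. We fit a straight line by least squares on each cell and denote the residuals by $\hat e_i$.

\begin{remark}
a) Apart from boundedly many indices, $\mathrm{Corr}(Y_i,Y_{i+k})=\rho(t_i)+O(1/n)$. In both lower bounds $\{X_i\}$ is strictly stationary under $H_0$, so these correlations are exactly constant.

b) We assume more moments than Dette et al. (2015). This restricts the positive results and strengthens the lower bounds.
\end{remark}

\section{Changes in the correlation of a general process}\label{sec3}

Let $a_i=\hat e_i\hat e_{i+k}$, $b_i=(\hat e_i^2+\hat e_{i+k}^2)/2$ and $\tilde\rho=\sum a_i/\sum b_i$, where $i\le n-k$. Define
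$$
\tilde T_n=\frac1n\max_{j\le n-k}\Big|\sum_{i\le j}(a_i-\tilde\rho\,b_i)\Big|,\qquad r_n=n^{-1/2}+n^{-2\beta}.
$$

\begin{theorem}\label{thmrate}
Let $0<\beta\le1$ and $t^*\in(0,1)$.
\begin{itemize}
\item[(i)] Consider a $\beta$-admissible sequence. Under $H_0$ we have $\tilde T_n=O_p(r_n)$. If $\rho(\cdot)$ is constant except for a jump $\Delta_n$ at $t^*$ and $|\Delta_n|/r_n\to\infty$, then $\p(\tilde T_n\ge c|\Delta_n|)\to1$ for some $c>0$.
\item[(ii)] Let $L>0$ and let $Z$ be given by \eqref{AR}. For large $n$ there is a model with $\mu=0$ and $\sigma=1$ in which $\rho(\cdot)$ jumps at $t^*$ from $\rho_0$ to $\rho_0/(1+L^2n^{-2\beta})$, and whose law is a finite mixture of laws of null models $Y_i=\sigma(t_i)Z_i$. All sequences formed from these models are $\beta$-admissible.
\end{itemize}
\end{theorem}

By (ii), no test has power exceeding its size against all jumps of order $n^{-2\beta}$. For $\beta<1/4$ this is therefore the detection boundary. The null models in (ii) are Gaussian, and the alternative has constant variance. Hence any test which detects all changes of this order under a constant variance must reject too often for a Gaussian autoregression with a rough variance.

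\section{Changes in the correlation under linear regression}\label{sec4}

In this section we add the following condition.
\begin{description}
\item[(A5)] $\E[X_k(t)\mid X_0(t)]=\rho(t)X_0(t)$ for all $t$.
\end{description}
It holds for Gaussian and elliptical processes, and for first order autoregressions with martingale difference innovations. The marginal distribution and the correlations at other lags may still change under $H_0$. We study the local alternatives
\begin{equation}\label{local}
\rho(t)=\rho_0+n^{-1/2}f(t),
\end{equation}
where $f$ is a fixed step function with finitely many steps and $\int_0^1f=0$. Put $\|f\|^2=\int_0^1f^2$ and, for $\alpha\in(0,1)$,
$$
S_K=\sum_{j=0}^{K-1}\binom{2j}{j}\frac1{4^j(2j+1)},\qquad
\Pi_K(f)=\Phi\Big(\frac{\|f\|}{\sqrt{(1-\rho_0^2)S_K}}-z_{1-\alpha}\Big).
$$
The $S_K$ are the partial sums of the series for $\arcsin1$, so $S_\infty=\pi/2$.

\subsection{A bound for the power}

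\begin{theorem}\label{thmlower}
Let $K\ge1$, $0<\beta\le1/(2K)$, $0<|\rho_0|<1$ and $\|f\|>0$. For large $n$ there are finite sets $\mathcal N_n$ and $\mathcal A_n$ of models with $\mu=0$, where $\rho(\cdot)=\rho_0$ in $\mathcal N_n$ and \eqref{local} holds in $\mathcal A_n$, with the following properties.
\begin{itemize}
\item[(i)] Every sequence taken from these sets is $\beta$-admissible, is attracted to $Z$, and satisfies (A5) and
\begin{equation}\label{ball}
\sup_{n,t}\p(|X_0(t)|\le x)\le Cx\qquad(x>0).
\end{equation}
\item[(ii)] If tests $\phi_n$ satisfy $\limsup_n\max_{\mathcal N_n}\E\phi_n\le\alpha$, then
$$
\limsup_n\min_{\mathcal A_n}\E\phi_n\le\Pi_K(f).
$$
\end{itemize}
\end{theorem}

In the proof each observation is a product of two small random multipliers and a nearly Gaussian Markov chain. One multiplier belongs to $\sigma$ and the other to $X$, and the two exchange their roles between $H_0$ and $H_1$. The exchange is invisible in the data and accounts for a part of the change in correlation.

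\subsection{Tests attaining the bound}

The construction is motivated as follows. If $\{X_i\}$ is stationary and satisfies (A5), then for $q\ge0$
$$
\frac{\E\sum_i e_{i+k}\sgn(e_i)|e_i|^q}{\E\sum_i|e_i|^{q+1}}
=\rho\,\frac{\sum_i\sigma(t_{i+k})\sigma^q(t_i)}{\sum_i\sigma^{q+1}(t_i)}.
$$
The last fraction is free of the error distribution and equals $1+O(1/n)$ at $q=0$. We extrapolate from $q=1,3,\dots,2K-1$ to $q=0$. With $q_l=2l+1$, this leads to the instrument
\begin{equation}\label{ht}
h_t(x)=\sum_{l=0}^{K-1}c_l\,\frac{x^{q_l}-\E X_0^{q_l}(t)}{\E X_0^{q_l+1}(t)},\qquad
c_l=\prod_{0\le j<K,\ j\ne l}\frac{q_j}{q_j-q_l}.
\end{equation}
The scale and the moments must be estimated from very short stretches without creating bias. For this purpose we use determinants whose rows are computed from separate observations.

Fix a block $b$ and number its indices $1,\dots,M$. Define the windows
$$
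J_r=\{(2r+1)m+1,\dots,(2r+2)m\}\quad(0\le r\le K+1),\qquad I=\{(2K+5)m+1,\dots,M-k\},
$$
and the averages $V_{r,l}=m^{-1}\sum_{j\in J_r}\hat e_j^{\,q_l+1}$, $0\le l\le K$. Let $F_r(y)$ be the determinant of the matrix $(q_l^{\,j}V_{j,l})_{j,l=0}^K$ after its row $r$ has been replaced by $(y^{q_0},\dots,y^{q_K})$. Put
\begin{gather*}
\omega=\Big\{\det(q_l^{\,j})_{j,l=0}^K\ \prod_{l=0}^K\big(V_{K+1,l}+1/m\big)\Big\}^{-1},\\
u(y)=\omega F_0(y),\qquad v(y)=(-1)^{K+1}(2K-1)!!\,\omega F_K(y)-\bar v,
\end{gather*}
where the constant $\bar v$ is chosen such that $\hat h=u+v$ satisfies $\sum_{j\in J_{K+1}}\hat h(\hat e_j)=0$. The block is summarized by
\begin{equation}\label{AB}
A_b=\sum_{i\in I}\hat e_{i+k}\hat h(\hat e_i),\qquad
B_b=\sum_{i\in I}\{\hat e_{i+k}u(\hat e_{i+k})+\hat e_iv(\hat e_i)\}.
\end{equation}
Let $\hat\rho=\sum A_b/\sum B_b$, $\hat D_b=A_b-\hat\rho B_b$ and $s_b=bM/n$. With standard normal variables $R_b$, independent of each other and of the data, define
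$$
\hat U_n(t)=n^{-1/2}\sum_{b\le Nt}\hat D_b,\qquad U_n^*(t)=n^{-1/2}\sum_{b\le Nt}R_b\hat D_b .
$$
The relevant long run variance is
\begin{equation}\label{kappa}
\kappa^2(t)=\sum_{j\in\mathbb Z}\mathrm{Cov}(W_0(t),W_j(t)),\qquad W_j(t)=\{X_{j+k}(t)-\rho(t)X_j(t)\}\,h_t(X_j(t)).
\end{equation}

\begin{theorem}\label{thmupper}
Let $K\ge1$ and $\beta>1/(2K+2)$. Consider a $\beta$-admissible sequence satisfying (A5) and \eqref{local}, where $f=0$ is allowed and $\rho_0\in[-1,1]$ may depend on $n$. Suppose that $\int_0^t\kappa^2\to\Gamma(t)$ for all $t$, and let $U$ be a centered Gaussian process with covariance $\Gamma(s\wedge t)$. Then
$$
\hat U_n(t)\Rightarrow U(t)-tU(1)+\int_0^tf,\qquad
\sup_t\Big|\frac1n\sum_{b\le Nt}\hat D_b^2-\Gamma(t)\Big|=o_p(1),
$$
and $U_n^*\Rightarrow U$ conditionally on the data, in probability. If the sequence is attracted to the process \eqref{AR}, then $\Gamma(t)=(1-\rho_0^2)S_K\,t$.
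\end{theorem}

\begin{algorithm}\label{alg}~\\
{[1]} Compute the residuals and the block statistics $\hat D_b$.\\
{[2]} For an unspecified alternative, reject $H_0$ if $\sup_t|\hat U_n(t)|$ exceeds the conditional $(1-\alpha)$-quantile of $\sup_t|U_n^*(t)-tU_n^*(1)|$.\\
{[3]} For a given direction $f$ with $\|f\|>0$, reject $H_0$ if
\begin{equation}\label{dirtest}
\sum_bf(s_b)\hat D_b>z_{1-\alpha}\Big(\sum_bf^2(s_b)\hat D_b^2\Big)^{1/2}.
\end{equation}
\end{algorithm}

The functions $\kappa^2$ are uniformly bounded, so every subsequence has a further subsequence along which $\Gamma$ exists. Both tests therefore have asymptotic level $\alpha$ along all $\beta$-admissible null sequences which satisfy (A5) and the usual non-degeneracy condition
\begin{description}
\item[(A6)] $\liminf_n\inf_t\kappa^2(t)>0$.
\end{description}
The proof shows that (A6) holds for sequences attracted to $Z$. After division by $\sqrt n$, the left-hand side of \eqref{dirtest} has the limit $N(\|f\|^2,\int f^2d\Gamma)$. Combining this with Theorem \ref{thmlower} gives the main result.

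\begin{corol}\label{cor}
Let $0<\beta\le1/2$, $K=\lfloor1/(2\beta)\rfloor$, $0<|\rho_0|<1$ and $\|f\|>0$. Consider the tests which have asymptotic level $\alpha$ along all $\beta$-admissible null sequences satisfying (A5) and (A6). The largest limiting power which such a test can guarantee against all $\beta$-admissible alternatives \eqref{local} that satisfy (A5) and are attracted to $Z$ equals $\Pi_K(f)$. It is attained by \eqref{dirtest}.
\end{corol}

A test which is valid for every $\beta>0$ can thus guarantee at most $\Pi_\infty(f)$. The next result shows that this value is attained under two further conditions, both of which hold for the models in Theorem \ref{thmlower}.

\begin{theorem}\label{thmsign}
Suppose that $\mu$ is known and \eqref{ball} holds. In \eqref{AB} take $\hat e_i=e_i$, $v=0$ and
$$
u(y)=\omega\sgn(y),\qquad\omega=\Big(\frac1m\sum_{j\in J_0}|e_j|+\frac1m\Big)^{-1},
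$$
and in \eqref{kappa} take $h_t=\sgn/\E|X_0(t)|$. Then Theorem \ref{thmupper} holds for every $\beta>0$ with $S_K$ replaced by $\pi/2$. The H\"older condition in (A4) may be replaced by any fixed modulus of continuity.
\end{theorem}

\begin{remark}
a) If $\beta<1/(2K)$, the H\"older constants of the functions $\sigma$ in Theorem \ref{thmlower} tend to zero. At $\beta=1/(2K)$ they are bounded by a number which depends on $f$ and $\rho_0$. Only at these endpoints does Corollary \ref{cor} use that the H\"older constant is unknown.

b) The bound concerns tests which are valid under (A5). It makes no assertion about tests which assume exact normality, or about $\rho_0=0$.
\end{remark}

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Aue, A. and Horv\'ath, L. (2013). Structural breaks in time series. \emph{J. Time Ser. Anal.} 34, 1--16.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
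\item Dalla, V., Giraitis, L. and Phillips, P. C. B. (2022). Robust tests for white noise and cross-correlation. \emph{Econometric Theory} 38, 913--941.
\item Dette, H., Wu, W. and Zhou, Z. (2015). Change point analysis of second order characteristics in non-stationary time series. arXiv:1503.08610.
\item Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. \emph{Statist. Sinica} 29, 611--643.
\item Gatheral, J., Jaisson, T. and Rosenbaum, M. (2018). Volatility is rough. \emph{Quant. Finance} 18, 933--949.
\item Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.
\item Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th Int. Conf. on Machine Learning}.
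\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.
\item Mies, F. (2023). Functional estimation and change detection for nonstationary time series. \emph{J. Amer. Statist. Assoc.} 118, 1011--1022.
\item So, B. S. and Shin, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \emph{Econometric Theory} 15, 165--176.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
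\item Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. \emph{J. Amer. Statist. Assoc.} 108, 726--740.
\end{description}}

\section{Proofs of main results}\label{sec5}

Throughout, $n$ is large and $\sigma_i=\sigma(t_i)$. For random variables, $O(\cdot)$ and $o(\cdot)$ refer to every $L^p$-norm, uniformly in all indices. The symbol $\tO(\cdot)$ allows an additional fixed power of $\log n$. Three auxiliary lemmas are proved in Section \ref{sec6}.

\subsection{Proof of Theorem \ref{thmrate}}

(i) Let $d_i=e_i-\hat e_i$. By Lemma \ref{lemtrend}, $\sum d_i^2=O(n^{1/3})$. By Lemmas \ref{lemmax} and \ref{lemtrend}, the maximal partial sum of $d_ie_{i+l}$ within a cell is $O(1)$ for $l\in\{-k,0,k\}$. Hence replacing $\hat e_i$ by $e_i$ changes the partial sums of $a_i$ and $b_i$ by $O(n^{1/3})$, uniformly.

Put $\bar b_i=(\sigma_i^2+\sigma_{i+k}^2)/2$. Since $\sigma_i\sigma_{i+k}=\bar b_i-(\sigma_i-\sigma_{i+k})^2/2$, we have $\E e_ie_{i+k}=\rho(t_i)\bar b_i+O(n^{-2\beta}+n^{-1})$ except for boundedly many $i$. Lemma \ref{lemmax} now gives
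$$
\tilde T_n=\frac1n\max_j\Big|\sum_{i\le j}(\rho(t_i)-\bar\rho)\bar b_i\Big|+O_p(r_n),\qquad\bar\rho=\frac{\sum\rho(t_i)\bar b_i}{\sum\bar b_i}.
$$
The first term vanishes under $H_0$. Under the alternative, the choice $j=\lfloor nt^*\rfloor$ shows that it is at least a constant multiple of $|\Delta_n|$.

(ii) Let $a=Ln^{-\beta}$, and let $\xi_i$ be independent of each other and of $Z$, and uniform on the two values $(1\pm a)/\sqrt{1+a^2}$. Put $X_i(t)=Z_i$ for $t\le t^*$ and $X_i(t)=\xi_iZ_i$ for $t>t^*$. As $\E\xi_i^2=1$ and $(\E\xi_i)^2=1/(1+a^2)$, this is the required alternative. Given the $\xi_i$, it is a null model with $\sigma_i=1$ for $t_i\le t^*$ and $\sigma_i=\xi_i$ otherwise. Linear interpolation of values $1+O(a)$ on the grid yields
\begin{equation}\label{interp}
|\sigma(t)-\sigma(s)|\le Ca\min(1,n|t-s|)\le Can^\beta|t-s|^\beta,
\end{equation}
which proves (A4). \hfill$\Box$

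\subsection{Proof of Theorem \ref{thmlower}}

We first treat $k=1$. Write $\rho=\rho_0$ and $\tau^2=1-\rho^2$. The parameter $\theta$ ranges over the finite set consisting of $0$ and the values of $f$. Put
$$
\delta=\theta/\sqrt n,\qquad\rho_\theta=\rho+\delta,\qquad a=Ln^{-1/(2K)},
$$
where $L$ is a large constant. Note that $\delta=O(a)$. Let $\D\psi=-(x\psi)'$, let $h$ and $Q$ be as in Lemma \ref{lemalg}, and put $g=h/S_K$. Then
\begin{equation}\label{g}
\int g^2\varphi=1/S_K,\qquad g\varphi=\{1+Q(\D+1)-Q(\D)\}(x\varphi).
\end{equation}
Each $\varepsilon_i$ is split into independent uniform variables, and separate ones are used for the multipliers, the chains and the patches below.

\medskip\noindent
\emph{Step 1: the multipliers.} Let $\nu$ be the signed measure on $\{0,a,\dots,Ka\}$ with $\int u^j\,\nu(du)=Q^{(j)}(0)/\rho$ for $0\le j\le K$. Its total mass is zero. By inversion of a Vandermonde matrix, its total variation is at most $Ca^{-K}$, with $C$ independent of $L$. For large $L$, the uniform distribution on this set plus $\delta\nu$ is therefore a probability measure. Let $\log\xi^\theta$ have this law, and put
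$$
\Lambda_\theta(z)=\E(\xi^\theta)^z,\qquad r_\theta(z)=\frac{\Lambda_\theta(z+1)}{\Lambda_\theta(1)\Lambda_\theta(z)}.
$$
The $j$th Taylor coefficients at zero of $\Lambda_\theta(z)$, $\Lambda_\theta(z+1)$ and $r_\theta(z)$ are $O(a^j)$, and $r_\theta(0)=1$. For complex $|z|\le2$ we have $\Lambda_0=1+O(a)$ and $\Lambda_\theta-\Lambda_0=\delta\{Q/\rho+O(a)\}$. Since $Q(1)=0$,
\begin{equation}\label{rdiff}
r_\theta(z)-r_0(z)=\frac\delta\rho\{Q(z+1)-Q(z)\}+O(an^{-1/2})\qquad(|z|\le1).
\end{equation}
By Cauchy's estimate this also holds coefficientwise. Fix an integer $J\ge6K$, so that $a^J=O(n^{-3})$, and let $\bar r_\theta$ be the Taylor polynomial of $r_\theta$ of degree $J$.

\medskip\noindent
\emph{Step 2: a bivariate density.} Let $p(x,y)$ be the density of $(Z_0,Z_1)$ and put $\eta=(y-\rho x)/\tau$. Under $p$, the generating function of the monic Hermite polynomials $H_j$ gives
\begin{equation}\label{herm}
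\E[H_i(\eta)H_j(x)\mid y]=\tau^i\rho^jH_{i+j}(y).
\end{equation}
Define two linear maps on odd polynomials by
$$
\mathcal UH_j=\frac{\rho^j}{1-\rho^{j+1}}H_{j+1}(x),\qquad
\mathcal WH_j=\frac\eta\tau H_j(x)-\frac\rho{\tau^2}H_2(\eta)H_{j-1}(x).
$$
For an odd polynomial $g_\theta$ consider the signed densities
$$
p_\theta=p\cdot\Big\{1+\delta\,\mathcal Ug+\delta\frac\eta\tau g(x)+\mathcal Wg_\theta\Big\},\qquad\pi_\theta=(1+\delta\,\mathcal Ug)\varphi .
$$
By \eqref{herm}, both marginals of $p_\theta$ equal $\pi_\theta$. Moreover $p_\theta(-x,-y)=p_\theta(x,y)$, and the first equality in
\begin{equation}\label{regr}
\int y\,p_\theta(x,y)\,dy=\rho x\pi_\theta+(\delta g+g_\theta)\varphi=\rho_\theta\,\bar r_\theta(\D)(x\pi_\theta)
\end{equation}
holds. We \emph{define} $g_\theta$ by the second equality. This gives an odd polynomial of bounded degree. Since $\bar r_0-1$ has coefficients $O(a)$, so has $g_0$. By \eqref{rdiff},
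$$
(g_\theta-g_0)\varphi=\delta\big[\{1+Q(\D+1)-Q(\D)\}(x\varphi)-g\varphi\big]
$$
up to $\varphi$ times a polynomial with coefficients $O(an^{-1/2})$. The bracket vanishes by \eqref{g}. Thus, coefficientwise,
\begin{equation}\label{gsmall}
g_0=O(a),\qquad g_\theta-g_0=O(an^{-1/2}).
\end{equation}

We call the signed measure $A\mapsto\E[(X_1-\rho_\theta X_0)1(X_0\in A)]$ the \emph{defect} of a pair $(X_0,X_1)$. It vanishes if and only if $\E[X_1\mid X_0]=\rho_\theta X_0$. It is linear in the law of the pair and is therefore also defined for signed laws. Take a pair with law $p_\theta$ and multiply its coordinates by independent copies of $\xi=\xi^\theta$. With $T_s\psi=s^{-1}\psi(\cdot/s)$ and $\psi=x\pi_\theta$, formula \eqref{regr} shows that the resulting defect has the density
\begin{equation}\label{defect}
\rho_\theta\big\{\Lambda_\theta(1)\,\E[T_\xi\,\bar r_\theta(\D)\psi]-\E[\xi T_\xi\psi]\big\}.
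\end{equation}
The $T_{e^u}$ are isometries of $L^1(\mathbb R)$, and their derivative in $u$ is $T_{e^u}\D$. By Taylor's formula we may replace $\E T_\xi$ and $\E\xi T_\xi$ in \eqref{defect} by the Taylor polynomials of degree $J$ of $\Lambda_\theta(z)$ and $\Lambda_\theta(z+1)$, evaluated at $\D$. The $L^1$-error is $O(a^{J+1})$. The powers $\D^0,\dots,\D^J$ then cancel by the definition of $r_\theta$, and the remaining powers have coefficients $O(a^{J+1})$. Hence \eqref{defect} has $L^1$-norm $O(n^{-3})$.

\medskip\noindent
\emph{Step 3: Markov chains.} Let $\mathcal X=[-\log n,\log n]$. On $\mathcal X^2$ we have $p_\theta/p=1+\tO(a)$, so
$$
P_\theta(x,y)=p_\theta(x,y)\Big/\int_{\mathcal X}p_\theta(x,y')\,dy'
$$
is a transition density on $\mathcal X$. As $|\rho|<1$, Gaussian tail bounds show that the denominator is $\pi_\theta(x)\{1+O(n^{-4})\}$. Together with \eqref{gsmall} this yields, uniformly on $\mathcal X^2$,
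\begin{equation}\label{kern}
P_\theta(x,y)=\frac{\varphi(\eta)}\tau\{1+\tO(a)\},\qquad
\frac{P_\theta(x,y)}{P_0(x,y)}=1+\delta\frac\eta\tau g(x)+\tO(an^{-1/2}).
\end{equation}

We need a joint causal representation of these chains. Let $x_0=4/(1-|\rho|)$. For $|x|\le x_0$, all $P_\theta(x,\cdot)$ dominate $c$ times the uniform law on $[-1,1]$, with a fixed $c>0$. Decompose $P_\theta(x,\cdot)$ into this component (present only for $|x|\le x_0$), the rest of $\min_\theta P_\theta(x,\cdot)$, and a remainder of mass $\tO(a)$. Select the component, in this order, with one uniform variable, and apply its quantile function to another. This defines random maps $\Psi_\theta$ such that $\Psi_\theta(x)$ has law $P_\theta(x,\cdot)$, the map $\Psi_\theta$ is constant on $[-x_0,x_0]$ with probability at least $c$, and
$$
\E|\Psi_\theta(x)|\le|\rho||x|+1,\qquad\p(\Psi_\theta(x)\ne\Psi_0(x))=\tO(a).
$$
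As in Hairer and Mattingly (2011), use the metric $d(x,x')=1(x\ne x')(4/c+s)$, where $s=|x|+|x'|$. For $x\neq x'$, the expectation of $d(\Psi_\theta(x),\Psi_\theta(x'))$ is at most $4/c+|\rho|s+2$. If $s\le x_0$, this bound can be reduced by $4$. In both cases
\begin{equation}\label{contr}
\E\,d(\Psi_\theta(x),\Psi_\theta(x'))\le\chi\,d(x,x'),\qquad\chi=1-\frac2{4/c+x_0}.
\end{equation}
The backward iterates started at $0$ are therefore almost surely eventually constant. They define the stationary chain $Z_i^\theta$ as a function of $\FF_i$. Replacing $\varepsilon_0$ changes $Z_j^\theta$ with probability $O(\chi^j)$. The stationary law is unique, so the law of the chain is invariant under a change of sign. The triangle inequality and stationarity give $(1-\chi)\E d(Z_0^\theta,Z_0^0)=\tO(a)$, whence
\begin{equation}\label{agree}
\p(Z_0^\theta\ne Z_0^0)\to0.
\end{equation}

Let $\pi$ be the normalized restriction of $\pi_\theta$ to $\mathcal X$. The density $\pi(x)P_\theta(x,y)$ differs from $p_\theta$ by $O(n^{-4})$ in total variation. Hence $\|\pi P_\theta-\pi\|_{TV}=O(n^{-4})$, and \eqref{contr} gives $\|\pi P_\theta^{j+1}-\pi P_\theta^j\|_{TV}=\chi^j\tO(n^{-4})$. Summing over $j$, we see that the law of $(Z_0^\theta,Z_1^\theta)$ is within $\tO(n^{-4})$ of $p_\theta$. Since $|Z_i^\theta|\le\log n$, all moments of the chain are bounded.

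Put $\tilde X_i=\xi_i^\theta Z_i^\theta$, with independent copies $\xi_i^\theta$ of $\xi^\theta$. The integral of $(|x|+|y|)|p_\theta|$ outside $\mathcal X^2$ is $O(n^{-4})$. By Step 2, the defect $\DD$ of $(\tilde X_0,\tilde X_1)$ thus satisfies $\|\DD\|_{TV}=O(n^{-3})$.

\medskip\noindent
\emph{Step 4: exact linearity.} We remove the defect by overwriting the path on rare occasions. Fix an integer $\ell$ with $\ell|\rho|<\ell-1$. Mark the integers independently with probability $n^{-2}$. A \emph{patch} starts at $i$ if $i$ is marked and the preceding $\ell+1$ integers are not. This event has probability $\gamma\sim n^{-2}$. In a patch, $\tilde X_i,\dots,\tilde X_{i+\ell}$ are replaced by an independent copy of
$$
(V,\ W,\ \zeta_1W,\ \zeta_1\zeta_2W,\ \dots,\ \zeta_1\cdots\zeta_{\ell-1}W).
$$
Here the $\zeta_j$ are signs with mean $\ell\rho_\theta/(\ell-1)$, independent of each other and of $(V,W)$. Patches neither overlap nor touch. To define $V$ and $W$, let
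$$
\DD'(dx)=\{1-(\ell+2)\gamma\}\DD(dx)-\gamma\rho_\theta\,x\,\p(\tilde X_0\in dx).
$$
This signed measure is odd, and $\|\DD'\|_{TV}/\gamma$ is bounded away from zero and infinity. Let $V$ have law $|\DD'|/\|\DD'\|_{TV}$, and put
$$
W=\rho_\theta V-\frac{\|\DD'\|_{TV}}\gamma\,\frac{d\DD'}{d|\DD'|}(V).
$$
Both variables are symmetric and bounded by $C\log n$.

Call the resulting stationary sequence $X^\theta$. Its defect is the sum of three contributions. Untouched pairs and pairs entering a patch contribute $\DD'$. The pair $(V,W)$ contributes $-\DD'$. The other $\ell-1$ pairs inside a patch and the pair leaving it contribute
$$
\gamma\{(\ell-1)(\E\zeta_1-\rho_\theta)-\rho_\theta\}\,x\,\p(W\in dx)=0.
$$
Therefore $\E[X_1^\theta\mid X_0^\theta]=\rho_\theta X_0^\theta$ exactly.

With probability $1-O(1/n)$ we have $X_i^\theta=\xi_i^\theta Z_i^\theta$ for all $1\le i\le n$. The sequence $X^\theta$ is centered, has bounded moments, and $v_\theta:=\|X_0^\theta\|_2=1+O(a)$. Replacing $\varepsilon_0$ changes $X_j^\theta$ with probability $O(\chi^j)$, so H\"older's inequality gives (A2). By \eqref{kern} and the approximation of the stationary law, its finite-dimensional distributions converge to those of $Z$. The law of $\tilde X_0$ and the measure $|\DD'|$ have densities which are locally bounded, uniformly in $n$. The variable $W$ is obtained from $V$ by one of two affine maps with slope $\rho_\theta$ and bounded intercepts, and both $V$ and $W$ occur with probability $O(\gamma)$. This proves \eqref{ball}.

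\medskip\noindent
\emph{Step 5: exchange of the multipliers.} Put $\theta_i=f(t_i)$, and let $\tilde\xi_i^\theta$ be further copies of $\xi^\theta$, independent of each other and of everything else. Define
\begin{align*}
\mathcal N_n:&\quad X_i(t)=X_i^0/v_0,&\sigma_i&=v_0\,\tilde\xi_i^{\theta_i},\\
\mathcal A_n:&\quad X_i(t)=X_i^{f(t)}/v_{f(t)},&\sigma_i&=v_{\theta_i}\,\tilde\xi_i^{0},
\end{align*}
and interpolate $\sigma$ linearly, with $\sigma(0)=1$. Each of the finitely many realizations of the $\tilde\xi_i^\theta$ defines one model. Since $an^\beta\le L$, the bound \eqref{interp} gives (A4). With Step 4 this proves (i).

Now average over these realizations. Outside events of probability $O(1/n)$, the observations are $\Xi_iZ_i^0$ under the null mixture and $\Xi_iZ_i^{\theta_i}$ under the alternative mixture. In \emph{both} cases the $\Xi_i$ are independent of each other and of the chains, and $\Xi_i$ is distributed as the product of independent variables $\xi^0$ and $\xi^{\theta_i}$. A test based on the observations is therefore, up to $O(1/n)$, a randomized test between $(Z_i^0)_i$ and $(Z_i^{\theta_i})_i$.

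By \eqref{agree}, with probability tending to one all chains agree at time $0$ and at the boundedly many times at which $\theta_i$ changes. On this event $(Z_i^{\theta_i})_i$ coincides with the inhomogeneous chain which starts at $Z_0^0$ and uses the maps $\Psi_{\theta_i}$. The likelihood ratio of this chain with respect to $(Z_i^0)_{0\le i\le n}$ is $\prod_{i=1}^n(1+\lambda_i)$, where by \eqref{kern}
$$
\lambda_i=\frac{\theta_i}{\sqrt n\,\tau^2}(Z_i^0-\rho Z_{i-1}^0)\,g(Z_{i-1}^0)+\tO(an^{-1/2}).
$$
The $\lambda_i$ are martingale differences and are bounded by a deterministic null sequence. Lemma \ref{lemmax} and \eqref{g} give $\sum\lambda_i^2\to s^2:=\|f\|^2/(\tau^2S_K)$ in probability. These properties imply that $\sum\lambda_i$ is asymptotically $N(0,s^2)$ [McLeish (1974)]. Hence the log likelihood ratio is asymptotically $N(-s^2/2,s^2)$.

The rejection probability under the null mixture is at most $\alpha+o(1)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the power under the alternative mixture is at most $\Phi(s-z_{1-\alpha})+o(1)$. This proves (ii).

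For general $k$, apply the same filters to $(\dots,\varepsilon_{i-2k},\varepsilon_{i-k},\varepsilon_i)$. This places independent copies of the construction on the $k$ residue classes. The likelihood ratios multiply, and each class contributes $s^2/k$ to the limiting variance. \hfill$\Box$

\subsection{Proof of Theorems \ref{thmupper} and \ref{thmsign}}

\subsubsection{Proof of Theorem \ref{thmupper}}

Put $D_b=A_b-\rho(s_b)B_b$. When a block is fixed we write $\rho=\rho(s_b)$. By \eqref{AB},
\begin{align}
D_b&=\sum_{i\in I}\big[\hat e_{i+k}\{u(\hat e_i)-\rho u(\hat e_{i+k})\}+(\hat e_{i+k}-\rho\hat e_i)v(\hat e_i)\big]\label{D1}\\
&=\sum_{i\in I}(\hat e_{i+k}-\rho\hat e_i)\hat h(\hat e_i)-\rho\sum_{i\in I}\{\hat e_{i+k}u(\hat e_{i+k})-\hat e_iu(\hat e_i)\}.\label{D2}
\end{align}
The last sum telescopes to $2k$ terms.

\medskip\noindent
\emph{Step 1: ideal blocks.} The statistics $A_b$ and $B_b$ are smooth functions of the vector $y\in\mathbb R^M$ of residuals in the block. These functions and their partial derivatives up to order two are bounded by $C(m+\max|y_i|)^C$. Consequently, if arguments of size $O(1)$ are perturbed by $\tO(\epsilon)$ with $\epsilon\le1$, then the functions and their first derivatives change by $\tO(\epsilon)$.

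Only boundedly many blocks meet more than one of the intervals in (A1). They contribute $\tO(1)$ and are omitted from now on. In every other block replace $\hat e_i$ by $\sigma_iX_i(s_b)$. Next, in each of the windows $J_0,\dots,J_{K+1}$ and $I\cup(I+k)$, replace all innovations lying more than $m$ steps before its first index by fresh copies, using different copies for different windows. We call the result the \emph{ideal block} and mark its statistics by $\circ$. By (A1) and (A2), its entries differ from $e_i$ by $\tO(1/n)$. All windows of all ideal blocks are independent. In each of them the standardized entries, again written $X_i$, are distributed as a stretch of $\{X_i(s_b)\}$.

\medskip\noindent
\emph{Step 2: the bias.} Let $X$ be a copy of $X_0(s_b)$, independent of the ideal block. Put $z_i=\log\sigma_i$, $\psi_u(z)=\E[Xu(e^zX)]$ and $\psi_v(z)=\E[Xv(e^zX)]$. From \eqref{D1} and (A5),
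\begin{equation}\label{bias}
\E D_b^\circ=\rho\sum_{i\in I}\big[\sigma_{i+k}\{\psi_u(z_i)-\psi_u(z_{i+k})\}+(\sigma_{i+k}-\sigma_i)\psi_v(z_i)\big].
\end{equation}
The constant $\bar v$ does not affect $\psi_v$, because $\E X=0$. All $z_i$ in the block lie in an interval $\mathcal I$ of length $w=\tO(n^{-\beta})$.

The determinant $F_r$ is multilinear in its rows, which are independent of each other and of $\omega$. After taking expectations, column $l$ has the common factor $\E X^{q_l+1}$. It follows that $\E[X\omega F_r(e^zX)]$ is an average of bounded multiples of determinants $\tilde F_r(z)$ of the following form. Row $r$ is $(e^{q_lz})_l$, and row $j\ne r$ is $(q_l^{\,j}e^{q_lz_{(j)}})_l$ for some $z_{(j)}\in\mathcal I$. Here we use $\E\omega=O(1)$, which is shown in Step 3.

The $j$th derivative of $\tilde F_r$ vanishes at $z_{(j)}$ for every $j\in\{0,\dots,K\}\setminus\{r\}$, since two rows then coincide. All derivatives up to order $K+1$ are bounded on $\mathcal I$. Integrating $K$ times from these zeros gives $\tilde F_0'=O(w^K)$ and $\tilde F_K=O(w^K)$ on $\mathcal I$. Thus $\psi_u'$ and $\psi_v$ are $O(w^K)$, and \eqref{bias} yields
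\begin{equation}\label{biassum}
\sum_b|\E D_b^\circ|=O(nw^{K+1})=\tO(n^{1-(K+1)\beta})=o(\sqrt n).
\end{equation}

\medskip\noindent
\emph{Step 3: linearization.} Let $\dot D_b^\circ$ be the derivative of $D_b$ under a common shift of all its arguments, evaluated at the ideal block. We claim that
\begin{equation}\label{lin}
\mathrm{Var}\,D_b^\circ=M\kappa^2(s_b)+o(M),\qquad B_b^\circ=M+o(M),\qquad\dot D_b^\circ=o(M).
\end{equation}
By Step 1 we may replace all $\sigma_i$ in the block by $s=\sigma(s_b)$, at a cost $\tO(n^{-\beta})$. Lemma \ref{lemmax} gives $V_{r,l}=s^{q_l+1}\E X^{q_l+1}+O(m^{-1/2})$, and likewise for averages of odd powers. As $\E X^{q_l+1}\ge1$, there is $c>0$ with $\p(V_{K+1,l}<c)=O(m^{-p})$ for every $p$. Hence $(V_{K+1,l}+1/m)^{-1}=O(1)$. This last bound also holds with the original $\sigma_i$, by the same argument.

Let $L_l(q)=\sum_r\lambda_{l,r}q^r$ be the Lagrange basis polynomials for the nodes $q_0,\dots,q_K$. Then $(\lambda_{l,r})$ is the inverse of the Vandermonde matrix, and by Cramer's rule
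$$
s\,\omega F_r(sx)=\sum_{l=0}^K\{\lambda_{l,r}+o(1)\}\frac{x^{q_l}}{\E X^{q_l+1}}.
$$
The polynomial $L_l(q)-\lambda_{l,K}\prod_{j<K}(q-q_j)$ vanishes for $l=K$. For $l<K$ it is the Lagrange basis polynomial for the nodes $q_0,\dots,q_{K-1}$. Evaluation at zero shows that $\lambda_{l,0}+(-1)^{K+1}(2K-1)!!\,\lambda_{l,K}$ equals $c_l$ for $l<K$ and $0$ for $l=K$. Taking the centering into account, the coefficients of $s\hat h(sx)$ differ from those of $h_{s_b}(x)$ by $o(1)$.

By (A5) and Lemma \ref{lemmax}, $\sum_{i\in I}(X_{i+k}-\rho X_i)X_i^j=O(\sqrt M)$ for each $j\ge0$. Therefore \eqref{D2} gives
$$
D_b^\circ=\sum_{i\in I}(X_{i+k}-\rho X_i)h_{s_b}(X_i)+o(\sqrt M),
$$
which proves the first claim. The second follows from $\E[Xh_{s_b}(X)]=\sum c_l=1$. Finally, differentiation of \eqref{D2} yields
$$
\dot D_b^\circ=(1-\rho)\sum_{i\in I}\hat h(sX_i)+\sum_{i\in I}(X_{i+k}-\rho X_i)\tilde h(X_i)+O(1),
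$$
where $\tilde h$ is a polynomial with coefficients $O(1)$. The second sum is $O(\sqrt M)$, and the first is $o(M)$ because $\E h_{s_b}(X)=0$.

\medskip\noindent
\emph{Step 4: the estimated mean.} Let $\ell_{(b)}$ be the value at $i=bM$ of the line $\ell_i$ in Lemma \ref{lemtrend}. On block $b$ we have $e_i-\hat e_i=\ell_{(b)}+\tO(n^{-2/3})$ and $\ell_{(b)}=O(n^{-1/3})$. By Step 1 and Taylor's formula,
\begin{equation}\label{taylor}
D_b=D_b^\circ-\ell_{(b)}\dot D_b^\circ+\tO(n^{-2/3}),\qquad B_b=B_b^\circ+\tO(n^{-1/3}).
\end{equation}
The remainders in the first expansion sum to $\tO(n^{1/3})$.

The $\dot D_b^\circ$ are independent and $\tO(1)$, and within a cell $\ell_{(b)}$ has two random coefficients of size $O(n^{-1/3})$. By the inequalities of Doob and Cauchy--Schwarz, the maximal partial sum of $\ell_{(b)}(\dot D_b^\circ-\E\dot D_b^\circ)$ in a cell has expectation $\tO(1)$. There are $O(n^{1/3})$ cells, so these terms are negligible.

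Over complete cells, $\sum_b\ell_{(b)}\E\dot D_b^\circ$ is a partial sum of $w_je_j$ with deterministic weights. By Lemma \ref{lemtrend} and \eqref{lin}, $\max|w_j|=o(1)$. By Lemma \ref{lemmax} these sums are uniformly $o_p(\sqrt n)$. An incomplete cell contributes at most $Cn^{2/3}\max_i|\ell_i|$, which is $O_p(n^{5/12})$ by a fourth moment bound. Altogether,
\begin{equation}\label{trend}
\max_j\Big|\sum_{b\le j}(D_b-D_b^\circ)\Big|=o_p(\sqrt n).
\end{equation}

\medskip\noindent
\emph{Step 5: weak convergence.} The series \eqref{kappa} converges geometrically, uniformly in $n$ and $t$. On each interval in (A1) its terms are Lipschitz continuous, uniformly in $n$. Hence $\kappa^2$ is bounded and piecewise equicontinuous, and \eqref{lin} gives $n^{-1}\sum_{b\le Nt}\mathrm{Var}\,D_b^\circ\to\Gamma(t)$. The $D_b^\circ$ are independent and $\tO(1)$, so Lyapunov's condition holds. The invariance principle for independent arrays and \eqref{biassum}--\eqref{trend} show that $n^{-1}\sum_{b\le Nt}B_b\to t$ uniformly in probability, and that
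$$
\tilde U_n(t):=n^{-1/2}\sum_{b\le Nt}(A_b-\rho_0B_b)
=n^{-1/2}\sum_{b\le Nt}D_b+\frac1n\sum_{b\le Nt}f(s_b)B_b\ \Rightarrow\ U(t)+\int_0^tf.
$$
The first assertion follows from $\hat U_n(t)=\tilde U_n(t)-\tilde U_n(1)\sum_{b\le Nt}B_b/\sum_bB_b$ and $\int f=0$.

We also obtain $\hat\rho-\rho_0=O_p(n^{-1/2})$, and so $n^{-1}\sum_b(\hat D_b-D_b^\circ)^2=o_p(1)$. By Chebyshev's inequality, $n^{-1}\sum_{b\le Nt}(D_b^\circ)^2\to\Gamma(t)$ in probability. The convergence is uniform, since these functions are monotone and $\Gamma$ is continuous. This proves the second assertion. The third follows because, given the data, $U_n^*$ is a Brownian motion evaluated at $n^{-1}\sum_{b\le Nt}\hat D_b^2$.

If the sequence is attracted to $Z$, all mixed moments converge, uniformly in $t$. Thus $\kappa^2$ converges uniformly to the long run variance of $(1-\rho_0^2)^{1/2}\eta_{j+k}h(Z_j)$. These variables are martingale differences, and by Lemma \ref{lemalg} their variance is $(1-\rho_0^2)S_K$. \hfill$\Box$

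\subsubsection{Proof of Theorem \ref{thmsign}}

For $X=X_0(t)$, any $X'$ and any $x>0$, condition \eqref{ball} gives
\begin{equation}\label{sign}
\p(\sgn X\ne\sgn X')\le Cx+x^{-p}\|X-X'\|_p^p.
\end{equation}
Hence the signs also satisfy (A2) and are piecewise H\"older continuous in every $L^p$. It follows that Lemma \ref{lemmax} applies to polynomials involving signs, and that $\kappa^2$ is bounded and piecewise equicontinuous.

Define ideal blocks as before. By \eqref{sign} with $x=n^{-3/4}$, some sign in a block changes with probability $\tO(n^{-3/4})$. On the complementary event $A_b$ and $B_b$ change by $\tO(1/n)$. By H\"older's inequality the total change is $O(n^{-2/3})$ in $L^1$ and $o(1)$ in $L^2$. This replaces Steps 1 and 4. Moreover,
$$
D_b^\circ=\omega\sum_{i\in I}\sigma_{i+k}\big(X_{i+k}\sgn X_i-\rho|X_{i+k}|\big),\qquad
B_b^\circ=\omega\sum_{i\in I}\sigma_{i+k}|X_{i+k}|.
$$
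By (A5) each summand of $D_b^\circ$ is centered, whatever the $\sigma_i$ are, and $\omega$ is independent of the sum. Thus $\E D_b^\circ=0$. Uniformly on a block, $\sigma_i/\sigma(s_b)\to1$ and $\omega\sigma(s_b)=1/\E|X_0(s_b)|+o(1)$. Here $\E|X_0(t)|$ is bounded away from zero by (A1) and (A2). Lemma \ref{lemmax}, and telescoping of $|X_{i+k}|-|X_i|$, give the first two statements in \eqref{lin}. Step 5 now applies unchanged, and $(\E|Z_0|)^{-2}=\pi/2$. \hfill$\Box$

\section{More technical details}\label{sec6}

The first lemma is a standard consequence of the projection method of Wu (2005).

\begin{lemma}\label{lemmax}
Assume (A2). Let $W_i$ be polynomials in $(X_i,X_{i+k})$, or in $(X_i(t),X_{i+k}(t))$, with bounded degrees and coefficients. For $p\ge2$ and deterministic $w_i$,
$$
\Big\|\max_j\Big|\sum_{i\le j}w_i(W_i-\E W_i)\Big|\Big\|_p\le C_p'\Big(\sum_iw_i^2\Big)^{1/2}.
$$
\end{lemma}

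\begin{proof}
Write $W_i-\E W_i=\sum_{l\ge0}\mathcal P_{i+k-l}W_i$, where $\mathcal P_j=\E(\cdot\mid\FF_j)-\E(\cdot\mid\FF_{j-1})$. By (A2) and H\"older's inequality, $\|\mathcal P_{i+k-l}W_i\|_p$ decays geometrically in $l$. For fixed $l$ these terms are martingale differences in $i$. Apply the inequalities of Doob and Burkholder and sum over $l$.
\end{proof}

\begin{lemma}\label{lemtrend}
For a $\beta$-admissible sequence we have on each cell $e_i-\hat e_i=\ell_i+O(n^{-2/3})$, with a deterministic remainder and
$$
\ell_i=\sum_jP_{ij}e_j=\lambda+\lambda'x_i .
$$
Here the sum extends over the cell, $|P_{ij}|\le Cn^{-2/3}$, $x_i\in[0,1]$ is the relative position of $i$ in the cell, and $\lambda,\lambda'=O(n^{-1/3})$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto linear functions on the cell. Its entries, and the weights defining $\lambda$ and $\lambda'$, are $O(n^{-2/3})$. Lemma \ref{lemmax} therefore bounds $\lambda$ and $\lambda'$. By (A3), $\mu$ differs from a linear function by $O(n^{-2/3})$ on the cell. Since $P$ has bounded absolute row sums, $P\mu-\mu=O(n^{-2/3})$.
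\end{proof}

\begin{lemma}\label{lemalg}
Let $h(x)=\sum_{l<K}c_lx^{q_l}/\E Z_0^{q_l+1}$, with $c_l$ as in \eqref{ht}, and let $\D\psi=-(x\psi)'$. Then $\int h^2\varphi=S_K$. Moreover, there is a polynomial $Q$ of degree at most $K$ with $Q(0)=Q(1)=0$ and
$$
h\varphi=S_K\{1+Q(\D+1)-Q(\D)\}(x\varphi).
$$
\end{lemma}

\begin{proof}
For polynomial multiples $\psi$ of $\varphi$, integration by parts gives $\int x^{q_l}\D\psi=q_l\int x^{q_l}\psi$ and $\int\sgn\cdot\D\psi=0$. The $c_l$ are the Lagrange weights for extrapolation to zero. Hence, for $0\le j<K$,
\begin{equation}\label{proj}
\int h\,\D^j(x\varphi)=\sum_lc_lq_l^{\,j}=1(j=0)=\int\frac{\sgn}{\E|Z_0|}\,\D^j(x\varphi).
\end{equation}
The function $\D^j(x\varphi)/\varphi$ is an odd monic polynomial of degree $2j+1$. Thus $h$ is the orthogonal projection of $\sgn/\E|Z_0|$ in $L^2(\varphi)$ onto the odd polynomials of degree at most $2K-1$. Since
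$$
\int\sgn\cdot H_{2j+1}\,\varphi=2\varphi(0)H_{2j}(0)=(-1)^j(2j-1)!!\ \E|Z_0|,
$$
Parseval's identity gives $\int h^2\varphi=\sum_{j<K}\{(2j-1)!!\}^2/(2j+1)!=S_K$.

Now write $h\varphi=\Upsilon(\D)(x\varphi)$ with a polynomial $\Upsilon$ of degree less than $K$. Integrating against $h$ and using \eqref{proj}, we find $\Upsilon(0)=S_K$. Let $Q$ be the polynomial with $Q(0)=0$ and $Q(z+1)-Q(z)=\Upsilon(z)/S_K-1$. Its degree is at most $K$, and $z=0$ gives $Q(1)=0$.
\end{proof}

\end{document}
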